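# Near-Optimal Settling Times for Lyapunov-Certified Safe Optimal Output Agreement: A Cube-Root Law in the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast nonlinear agents can agree on an optimal output when gradients are measured at their physical outputs and Lyapunov-based dynamic safety margins must stay nonnegative. We consider exponentially stable tracking layers, smooth strongly convex costs with condition number $\kappa$, and compact convex safe sets in $\mathbb R^p$ with aspect ratio $E$. For fixed tracking constants and network latency, we construct a reference governor that converges safely and exponentially to the exact optimum, including boundary optima. Up to factors logarithmic in $\kappa$, it reaches accuracy $\varepsilon$ in time $\min\{Ep,\sqrt\kappa+E\kappa^{1/3}\}\ln(1/\varepsilon)$. We then prove lower bounds for all deterministic two-agent governors that keep the margins nonnegative, whenever $p\ge2$ and $E$ exceeds a constant set by the tracking layers. With positive latency, the bounds match up to a factor $O(\ln^3\kappa)$ if $p\le\kappa^{1/3}$, if $E\ge\kappa^{1/6}$, or if $p$ is at least of order $\kappa^{3/4}$. Finally, single-agent governors that never increase the cost of their reference need time of order $E\sqrt\kappa$ already in dimension three.

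## 1. Introduction

In feedback optimization, a plant is driven to an optimal steady state using measurements taken while it operates [2]. In the multi-agent version, each agent measures the gradient of its own cost at its own output, and all outputs must approach the minimizer of the total cost [3]. Under hard output constraints, an agent obtains a gradient only by travelling safely to the point where it is measured.

Safe gradient flows keep an optimization variable feasible through control barrier functions [4], and an accelerated rate for such a flow was recently obtained in [5]. For dynamic plants, [6] enforces state constraints through high-order barrier functions. It proves convergence to interior optima and treats boundary optima approximately. Shangguan, Xiao, Yang and Guan [1] instead place the optimizer above a tracking layer and certify transients with the dynamic safety margins (DSMs) of reference-governor theory [7,8]. Their architecture targets exact boundary optima. Its convergence theorem assumes a feasible, uniformly strongly regular quadratic program and a small-gain inequality, and it gives no rate.

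Complexity theory answers the question of speed when gradients can be evaluated anywhere. In high dimension, of order $\sqrt\kappa\ln(1/\varepsilon)$ gradient evaluations or communication rounds are necessary and sufficient [9–12]. These results do not charge for motion. A DSM makes motion expensive exactly where a constrained optimum lies, because the permitted tracking error vanishes at the boundary. To our knowledge, matching bounds on the resulting settling time were not available.

This paper provides such bounds for the architecture of [1]. The mechanism is as follows. At distance $d$ from the optimum, a cost may be informative only within distance $d/\sqrt\kappa$ of a narrow edge of the safe set. Moving that far along the edge takes time of order $E$. A much longer trip takes only logarithmically more, provided the agent first retreats into the interior. Each time interval of length $E$ therefore acts like one inspection of a ball of radius $d/\sqrt\kappa$.

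Carmon et al. [13] showed that convex minimization with a radius-$r$ ball oracle takes about $(d/r)^{2/3}$ calls, and this is the origin of our exponent $1/3$. Their theorems do not imply ours. For the upper bound, the inspections must be performed along short safe paths with only about $\sqrt\kappa$ gradients in total. For the lower bound, a smooth cost must stay hidden at every scale from agents that measure continuously and move quickly in the interior.

The paper makes three contributions.

- For any number of agents with exponentially stable tracking layers, compact convex safe sets with a common interior point, and smooth strongly convex costs, we construct a safe, exponentially convergent governor with an explicit settling time (Theorem 1). It needs no small-gain condition and no regularity of the active constraints.
- For two agents and sufficiently large $E$, we bound from below the settling time of every deterministic DSM-certified governor, even when the plants are known exactly (Theorem 2). In the three regimes listed in the abstract, this determines the minimax settling time up to $O(\ln^3\kappa)$ (Corollary 1).
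- For one agent in dimension three and sufficiently large $E$, descent governors need time of order $E\sqrt\kappa$ to reach constant accuracy (Theorem 3), whereas $O(E\ln^2\kappa)$ is achievable.

**Notation.** $B(z,r)$ is a closed Euclidean ball, $P_{\mathcal S}$ is the projection onto $\mathcal S$, $e_1,e_2,\dots$ are the coordinate vectors, and $[s]_+=\max\{s,0\}$. Hessian bounds for functions with Lipschitz gradient are understood almost everywhere. Unless stated otherwise, $C$ denotes positive constants that depend only on the constant $K$ of Assumption 3.

## 2. Certified Safe Output Agreement

As in [1], agent $i\in\{1,\dots,N\}$ together with its tracking controller obeys
$$
\dot\chi_i=\mathcal F_i(\chi_i,g_i),\qquad y_i=h_i(\chi_i)\in\mathbb R^p .
$$
The governor chooses the locally absolutely continuous reference $g_i(t)\in\mathbb R^p$. The output must remain in a known set $\mathcal S_i$. The cost $c_i$ is unknown and can be measured only at $y_i(t)$.

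**Assumption 1 (Communication).** A message sent by any agent reaches all agents, by relaying if necessary, within time $\tau\ge0$. Computation time is not counted.

**Assumption 2 (Objectives and safe sets).** Each $c_i:\mathbb R^p\to\mathbb R$ is $\omega$-strongly convex with $\vartheta$-Lipschitz gradient. The constants are known, and $\kappa:=\vartheta/\omega\ge2$. Each $\mathcal S_i$ is closed and convex, and
$$
B(0,1/E)\subseteq\mathcal S_i\subseteq B(0,1).
$$

After translation and scaling, this covers all compact convex sets with a common interior point. Let $r^\star$ minimize $\bar c:=N^{-1}\sum_ic_i$ over $\mathcal S:=\bigcap_i\mathcal S_i$, and let $\delta_i(g):=\operatorname{dist}(g,\partial\mathcal S_i)$.

**Assumption 3 (Tracking layers).** The map $\mathcal F_i$ is locally Lipschitz and $h_i$ is $C^1$. There are a known $K\ge1$, a $K$-Lipschitz equilibrium map $\chi_i^\star$ on $B(0,1)$, and a $C^1$ function $V_i$ with the following properties. For $g\in B(0,1)$ and $\tilde\chi:=\chi-\chi_i^\star(g)$ with $\|\tilde\chi\|\le1/K$,
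$$
\|h_i(\chi)-g\|\le K\|\tilde\chi\|,\qquad \|Dh_i(\chi)\mathcal F_i(\chi,g)\|\le K\|\tilde\chi\|,
$$
$$
K^{-1}\|\tilde\chi\|\le\sqrt{V_i(\chi,g)}\le K\|\tilde\chi\|,
$$
$$
\nabla_\chi V_i^\top\mathcal F_i\le-2V_i/K,\qquad \|\nabla_gV_i\|\le2K\sqrt{V_i}.
$$

These are the usual local estimates for exponentially stable regulation. We combine the safety and stability-domain thresholds of [1] into
$$
\Gamma_i(g):=\min\Big\{\frac1{4K^4},\ \inf\big\{V_i(\chi,g):\|\tilde\chi\|\le1/K,\ h_i(\chi)\in\partial\mathcal S_i\big\}\Big\}.
$$
A state is *certified* if $g_i\in\mathcal S_i$, $\|\tilde\chi_i\|\le1/K$, and the DSM $\Gamma_i(g_i)-V_i(\chi_i,g_i)$ is nonnegative. A governor is *certified* if it keeps all states certified at all times, for all costs allowed by Assumption 2.

**Problem 1 (Fastest certified agreement).** Among certified governors, minimize the worst case of the settling time
$$
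T(\varepsilon):=\inf\{T\ge0:\ \|y_i(t)-r^\star\|\le\varepsilon\ \text{ for all }t\ge T\text{ and all }i\}.
$$

## 3. Speed Limits in the Tracking Layer

This section translates the DSM into geometric conditions. Write $m_i:=\sqrt{V_i}$. On the domain of Assumption 3,
$$
\|y_i-g_i\|\le K^2m_i,\qquad \|\dot y_i\|\le K^2m_i,\qquad \dot m_i\le-m_i/K+K\|\dot g_i\|, \tag{1}
$$
where the last inequality holds when $m_i>0$.

### 3.1 Size of the margin

**Lemma 1 (Margin and clearance).** For $g\in\mathcal S_i$,
$$
\delta_i(g)/(2K^2)\le\sqrt{\Gamma_i(g)}\le K^2\delta_i(g).
$$
Consequently, every certified state satisfies
$$
\|y_i-g_i\|\le K^4\delta_i(g_i),\qquad \|\dot y_i\|\le K^4\delta_i(g_i). \tag{2}
$$

*Proof.* If $h_i(\chi)\in\partial\mathcal S_i$, then $\delta_i(g)\le K^2\sqrt{V_i}$. Together with $\delta_i\le1$, this gives the lower bound.

If $\delta_i(g)>K^{-2}$, the upper bound follows from $\sqrt{\Gamma_i}\le1/(2K^2)$. Otherwise, let $g'$ be a nearest boundary point. The state $\chi_i^\star(g')$ has output $g'$ and lies within $K\delta_i(g)\le1/K$ of $\chi_i^\star(g)$. Hence $\sqrt{\Gamma_i(g)}\le K^2\delta_i(g)$. Now (2) follows from (1). ∎

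### 3.2 Certified transfers

We represent references as $g_i=(1-\theta)v$, with a *waypoint* $v\in\mathcal S_i$ and a *depth* $\theta\in(0,1]$. Convexity gives $\delta_i(g_i)\ge\theta/E$. Set $\nu:=1/(6K^4)$.

**Lemma 2 (Certified motion).** Suppose that $\|\dot v\|\le\nu\theta/E$ and $|\dot\theta|\le\nu\theta/E$. If
$$
\|\tilde\chi_i\|\le1/K,\qquad m_i\le\theta/(2K^2E) \tag{3}
$$
holds initially, then it holds at all later times. The state is then certified, $\|y_i-g_i\|\le\theta/(2E)$, and $y_i\in\mathcal S_i$.

*Proof.* Condition (3) implies $\|\tilde\chi_i\|\le1/(2K)$, so the state cannot leave the Lyapunov domain before the second inequality fails. We have $\|\dot g_i\|\le2\nu\theta/E$. Whenever $m_i\ge\theta/(2K^2E)$, (1) gives
$$
\frac{d}{dt}\Big(m_i-\frac{\theta}{2K^2E}\Big)\le\frac\theta E\Big(-\frac1{2K^3}+2K\nu+\frac{\nu}{2K^2}\Big)<0 .
$$
Thus (3) is invariant. The other claims follow from (1) and Lemma 1. ∎

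A *transfer* from $(v,\theta)$ to $(v',\theta)$, with $\ell=\|v-v'\|\le2$, has three parts, each run at the full speed allowed by Lemma 2. The depth rises to $\theta'=\max\{\theta,\ell/2\}$, the waypoint moves straight to $v'$, and the depth returns to $\theta$. The duration is
$$
\frac E\nu\Big(2\ln\frac{\theta'}\theta+\frac\ell{\theta'}\Big)\le\frac{4E}\nu\ln\Big(1+\frac\ell\theta\Big). \tag{4}
$$
This is the familiar shape of a short path in the quasihyperbolic metric [14].

## 4. Gradient Sampling along Short Routes

This section designs the sampling routines used by the governor. All constants in it are absolute.

Let $F$ be $1$-strongly convex with $\kappa$-Lipschitz gradient, and let $v^\star$ minimize $F$ over $\mathcal S$. A *query* at $q\in\mathcal S$ returns $\nabla F(q)$ with error at most $\xi$.

A *halving routine* starts from $v^0\in\mathcal S$ with $\|v^0-v^\star\|\le D$, makes queries in $\mathcal S\cap B(v^\star,5D)$, and returns $v^+\in\mathcal S$ with $\|v^+-v^\star\|\le D/8$. In view of (4), we define its *route cost* as
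$$
\sum\ln\big(1+16\sqrt\kappa\,\ell/D\big),
$$
where $\ell$ runs over the distances between consecutive points of the sequence formed by $v^0$, the queries and $v^+$. By subadditivity, inserting intermediate points cannot decrease this cost.

### 4.1 Proximal steps with short paths

For $a\in\mathcal S$ and $\lambda>0$, let $\hat a=\operatorname{prox}_\lambda(a)$ minimize $\Phi:=F+\frac\lambda2\|\cdot-a\|^2$ over $\mathcal S$. The map $\operatorname{prox}_\lambda$ is nonexpansive and fixes $v^\star$. Strong convexity gives, for $u\in\mathcal S$,
$$
F(\hat a)+\tfrac\lambda2\|\hat a-a\|^2+\tfrac\lambda2\|u-\hat a\|^2\le F(u)+\tfrac\lambda2\|u-a\|^2. \tag{5}
$$
We approximate $\hat a$ by restarting the accelerated method of Auslender and Teboulle [15], and we bound the length of its path.

**Lemma 3 (Proximal step).** Suppose that $\ell:=\|\hat a-a\|\le D$, $0<\zeta\le D$ and $\xi\le\zeta/81$. Put $H=\lceil\log_4(2D/\zeta)\rceil$. A point of $\mathcal S\cap B(\hat a,\zeta)$ can be found with at most $9H\sqrt{1+\kappa/\lambda}$ queries, all in $B(\hat a,\ell+2\zeta)$. The polygonal path from $a$ through the queries to this point has length at most $C(\ell+H\zeta)\ln\kappa$.

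*Proof.* Put $L=\kappa+\lambda$ and $M=\lceil8\sqrt{L/(1+\lambda)}\rceil\le9\sqrt{L/(1+\lambda)}$. One cycle starts from $u_0=w_0\in\mathcal S$. For $0\le j<M$ it sets $\beta_j=2/(j+2)$ and
$$
q_j=(1-\beta_j)u_j+\beta_jw_j,\quad w_{j+1}=P_{\mathcal S}\Big(w_j-\frac{G_j}{\beta_jL}\Big),\quad u_{j+1}=(1-\beta_j)u_j+\beta_jw_{j+1},
$$
where $\|G_j-\nabla\Phi(q_j)\|\le\xi$.

Let $f_j=\Phi(u_j)-\Phi(\hat a)\ge0$ and $s_j=\|w_j-\hat a\|$. Smoothness and convexity give
$$
f_{j+1}\le(1-\beta_j)f_j+\beta_j\Big[\nabla\Phi(q_j)^\top(w_{j+1}-\hat a)+\tfrac{L\beta_j}2\|w_{j+1}-w_j\|^2\Big].
$$
By the projection inequality, the bracket is at most $\frac{L\beta_j}2(s_j^2-s_{j+1}^2)+\xi s_{j+1}$.

Set $Q_0=s_0$ and $Q_{j+1}^2=2f_{j+1}/(L\beta_j^2)+s_{j+1}^2$. We have $\beta_0=1$ and $(1-\beta_j)/\beta_j^2\le1/\beta_{j-1}^2$ for $j\ge1$. Therefore
$$
Q_{j+1}^2\le Q_j^2+(j+2)\xi Q_{j+1}/L,\qquad\text{and so}\qquad Q_{j+1}\le Q_j+(j+2)\xi/L .
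$$
It follows that $Q_j\le s_0+M^2\xi/L\le s_0+\zeta$. All points of the cycle are convex combinations of the $w_j$, so they lie in $B(\hat a,s_0+\zeta)$. Since $\Phi$ is $(1+\lambda)$-strongly convex,
$$
\|u_M-\hat a\|\le\sqrt{\tfrac{L}{1+\lambda}}\;\frac{2Q_M}{M+1}\le\frac{s_0+\zeta}4 .
$$
Both $\|q_j-u_j\|$ and $\|u_{j+1}-q_j\|$ are at most $2\beta_j(s_0+\zeta)$. The path of the cycle thus has length at most $8(s_0+\zeta)\ln(M+1)$.

Run $H$ cycles, starting from $a$ and restarting from $u_M$. After $h$ cycles the distance to $\hat a$ is at most $4^{-h}\ell+\zeta/3$, which is below $\zeta$ for $h=H$. Summing the lengths and using $M\le9\sqrt\kappa$ completes the proof. ∎

### 4.2 An accelerated routine with few long trips

The outer loop is an inexact accelerated proximal-point method in the style of [16–18]. As in [13,17], its potential also controls the proximal displacements. A fixed geometric schedule makes their sum small while keeping the total number of queries nearly optimal.

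**Proposition 1 (Accelerated routine).** There is an absolute constant $C_0\ge100$ such that, for $\xi\le D/(C_0\kappa)$, some halving routine uses at most $C\sqrt\kappa\ln\kappa$ queries and has route cost at most $C\kappa^{1/3}\ln^2\kappa$.

*Proof.* Let $n=\lceil\kappa^{1/3}\rceil\ge2$ and $A_j=\kappa^{-1}(1-1/n)^{-j}$. Let $J$ be the first index with $A_J\ge1024$. Then $A_J\le2048$ and $2\le J\le Cn\ln\kappa$. Put $\zeta=D/(4nJ)$, so that $H\le C\ln\kappa$. Since $nJ\le C\kappa$, we can choose $C_0$ so that $\xi\le\zeta/81$.

Below, $x_j$ is the $\zeta$-approximation of $\hat x_j$ computed by Lemma 3. Start with $\hat x_0=\operatorname{prox}_\kappa(v^0)$ and $z_0=x_0$. For $0\le j<J$, set $\lambda_j=n^2/A_{j+1}$ and
$$
a_j=(1-\tfrac1n)x_j+\tfrac1nz_j,\quad \hat x_{j+1}=\operatorname{prox}_{\lambda_j}(a_j),\quad z_{j+1}=P_{\mathcal S}\big(z_j+n(x_{j+1}-a_j)\big).
$$

*Potential.* Define $\Delta_j=2A_j(F(\hat x_j)-F(v^\star))$, $s_j=\|z_j-v^\star\|$, $\ell_j=\|\hat x_{j+1}-a_j\|$, and
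$$
\Pi_j^2=\Delta_j+s_j^2+n^2\sum_{l<j}\ell_l^2 .
$$
Inequality (5) with $u=v^\star$ gives $\Delta_0+\|\hat x_0-v^0\|^2+\|\hat x_0-v^\star\|^2\le D^2$. Hence Lemma 3 applies to the first call, and $\Pi_0\le D+\zeta$.

Suppose that $\Pi_j\le D+\zeta+3nj\zeta$ for some $j<J$. Apply (5) at $a_j$ with $u=(1-\frac1n)\hat x_j+\frac1nv^\star$, and multiply by $2A_{j+1}$. Convexity of $F$ yields
$$
\Delta_{j+1}+n^2\ell_j^2+n^2\|u-\hat x_{j+1}\|^2\le\Delta_j+(s_j+n\zeta)^2 .
$$
In particular, $n\ell_j\le\Pi_j+n\zeta\le2D$. Thus $\ell_j\le D$, and Lemma 3 applies to this call too.

The vector $n(u-\hat x_{j+1})$ differs from $v^\star-z_j-n(x_{j+1}-a_j)$ by at most $2n\zeta$. Since projection is nonexpansive, $s_{j+1}\le n\|u-\hat x_{j+1}\|+2n\zeta$. The triangle inequality in $\mathbb R^2$ now gives $\Pi_{j+1}\le\Pi_j+3n\zeta$. By induction, $\Pi_j\le2D$ for all $j\le J$.

*Accuracy and location.* We have $\|\hat x_J-v^\star\|^2\le\Delta_J/A_J\le(D/16)^2$ and $\zeta\le D/16$. Hence $v^+=x_J$ has the required accuracy. Nonexpansiveness of the proximal map and $s_j\le2D$ give $\|\hat x_j-v^\star\|\le2D+j\zeta$ by induction. All points used therefore lie in $B(v^\star,5D)$.

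*Queries.* Summing a geometric series gives $\sum_{j<J}\sqrt{A_{j+1}}\le2n\sqrt{2048}$. The number of queries is therefore at most
$$
13H+9H\sum_{j<J}\Big(1+\frac{\sqrt{\kappa A_{j+1}}}n\Big)\le CH(J+\sqrt\kappa)\le C\sqrt\kappa\ln\kappa .
$$

*Route cost.* The moves of the first call and the $J$ moves from $x_j$ to $a_j$ cost at most $\ln(1+160\sqrt\kappa)$ each. Together they cost at most $Cn\ln^2\kappa$.

For the remaining moves we use $\ln(1+s)\le s$. By Cauchy–Schwarz, $\sum_j\ell_j\le2D\sqrt J/n$. By Lemma 3, these moves cost at most
$$
\frac{C\sqrt\kappa\ln\kappa}D\sum_{j<J}(\ell_j+H\zeta)\le C\sqrt{\kappa/n}\,\ln^2\kappa .
$$
Both $n$ and $\sqrt{\kappa/n}$ are at most $2\kappa^{1/3}$. ∎

### 4.3 A routine for low dimension

We adapt the classical center-of-gravity method [9]. Grünbaum's theorem [19] states that a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume.

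**Proposition 2 (Cutting-plane routine).** For $\xi\le D/(100\kappa)$, some halving routine uses at most $Cp\ln\kappa$ queries and has route cost at most $Cp\ln^2\kappa$.

*Proof.* Start with the body $\mathcal S\cap B(v^0,D)$. Query the centroid $q$ of the current body, call the answer $G$, and put $s=q-P_{\mathcal S}(q-G/\kappa)$. If $\|s\|\le D/(10\kappa)$, return $q$. Otherwise intersect the body with $\{x:s^\top(q-x)\ge0\}$ and repeat.

Let $d=\|q-v^\star\|$. The map $v\mapsto P_{\mathcal S}(v-\nabla F(v)/\kappa)$ fixes $v^\star$ and is $(1-1/\kappa)$-Lipschitz. Hence
$$
s^\top(q-v^\star)\ge d(d-\xi)/\kappa,\qquad (d-\xi)/\kappa\le\|s\|\le2d+\xi .
$$
On termination, $d\le D/10+\xi\le D/8$.

At a cut, $d>D/(25\kappa)\ge4\xi$. Then $s^\top(q-v^\star)\ge d^2/(2\kappa)$ and $\|s\|\le3d$, so no point of $B(v^\star,D/(150\kappa^2))$ is removed. The initial body contains $v^\star$ and has diameter at most $2D$. Its copy contracted about $v^\star$ by the factor $1/(300\kappa^2)$ therefore survives every cut.

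By Grünbaum's theorem there are at most $Cp\ln\kappa$ cuts. Each move has length at most $2D$ and costs at most $C\ln\kappa$. ∎

## 5. Settling-Time Analysis of the Reference Governor

### 5.1 Contracted problems

Gradients cannot be sampled along the boundary at positive speed, so the governor samples at a positive depth. For $0<\theta\le1/2$, define
$$
F_\theta(v):=\frac{\bar c((1-\theta)v)}{\omega(1-\theta)^2}.
$$
This function is $1$-strongly convex with $\kappa$-Lipschitz gradient. Let $v_\theta$ be its minimizer over $\mathcal S$.

**Lemma 4 (Bias caused by depth).** $\|v_\theta-r^\star\|\le2\sqrt\kappa\,\theta$.

*Proof.* Put $x=(1-\theta)v_\theta$ and $G=\nabla\bar c(x)-\nabla\bar c(r^\star)$. Adding the optimality conditions of the two problems gives $G^\top(v_\theta-r^\star)\le0$. Hence $G^\top(x-r^\star)\le\theta\|G\|$. Cocoercivity, $\|G\|^2\le\vartheta G^\top(x-r^\star)$, yields $\|G\|\le\vartheta\theta$. Strong convexity then gives $\omega\|x-r^\star\|^2\le\vartheta\theta^2$. Finally, $\|v_\theta-x\|\le\theta$. ∎

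### 5.2 The governor and its settling time

The agents exchange their safe sets once. Afterwards they exchange only measured gradients, and all of them run the same recursion.

1. **Initialization.** Let $\delta_0=\min_i\delta_i(g_i(0))>0$. Agent $i$ writes $g_i(0)=(1-\theta)v$ with $\theta=\delta_0/2$. It holds its reference for time $K\ln(E/\theta)$ and then raises $\theta$ to $1$, so that $g_i=0$. This step is skipped if the agents start at rest at the origin. The waypoint is then set to $v^0=0$.

2. **Stage $s=0,1,\dots$** Set $D_s=2^{1-s}$ and $\theta_s=D_s/(16\sqrt\kappa)$. Lower the depth to $\theta_s$. Run a halving routine for $F_{\theta_s}$ from $v^s$ with $D=D_s$, and transfer to its output $v^{s+1}$.

3. **Query at $q$.** Each agent transfers to $(q,\theta_s)$ and holds its reference for time $t_w=K\ln(C_0\kappa^2)$. It then broadcasts $\nabla c_i(y_i)$ and waits for the other messages. The answer is $\sum_i\nabla c_i(y_i)/(N\omega(1-\theta_s))$.

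All changes of depth use the full speed allowed by Lemma 2.

**Theorem 1 (Safe exponential convergence).** Let Assumptions 1–3 hold, and let the initial states be certified with $\delta_0>0$. The governor is certified and keeps $y_i(t)\in\mathcal S_i$ for all $t\ge0$. With the better of the two routines, for $0<\varepsilon\le1$,
$$
T(\varepsilon)\le T_0+C\min\big\{(\tau+E)p,\ (1+\tau)\sqrt\kappa+E\kappa^{1/3}\big\}\,\ln^2\!\kappa\;\ln\frac2\varepsilon .
$$
Here $T_0\le CE\ln(2/\delta_0)$, and $T_0=0$ if the agents start at rest at the origin.

*Proof.* *Safety.* In the initialization, $\|v-g_i(0)\|\le\theta/(1-\theta)\le\delta_0$, so $v\in\mathcal S_i$. While the reference is held, $m_i(t)\le \mathrm e^{-t/K}m_i(0)$. Along the frozen-reference trajectory we thus have $V_i<\Gamma_i$ for $t>0$, so its output avoids $\partial\mathcal S_i$ for $t>0$. That output converges to the interior point $g_i(0)$, and hence lies in $\mathcal S_i$ throughout.

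Since $m_i(0)\le1/(2K^2)$, condition (3) holds at the end of the hold. Lemma 2 covers all later motion and waiting. The initialization takes time at most $CE\ln(2/\delta_0)$.

*Accuracy.* By (1) and (3), each measurement is taken with $\|y_i-g_i\|\le\frac12\theta_s\mathrm e^{-t_w/K}$. The query error is therefore at most $\kappa\theta_s\mathrm e^{-t_w/K}\le D_s/(C_0\kappa)$, as both routines require.

We claim that $\|v^s-r^\star\|\le D_s/2$. This holds for $s=0$. Lemma 4 gives $\|v_{\theta_s}-r^\star\|\le D_s/8$. Hence the routine starts within $D_s$ of $v_{\theta_s}$ and ends within $D_s/4=D_{s+1}/2$ of $r^\star$, which proves the claim.

From the start of the routine in stage $s$ onward, the waypoint is within $5D_s+D_s/8$ of $r^\star$ and the depth is at most $5D_s$. By Lemma 2, $\|y_i-r^\star\|\le13D_s$ from then on. So $\lceil\log_2(26/\varepsilon)\rceil+1$ stages suffice.

*Duration.* By (4), a stage with $Q$ queries and route cost $W$ lasts at most
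$$
Q(t_w+\tau)+CE(W+\ln\kappa).
$$
Propositions 1 and 2 give the two terms of the minimum. The time $\tau$ for exchanging the sets is absorbed in the bound. Consecutive measurements are at least $t_w$ apart, so the trajectory is defined for all time. ∎

## 6. Lower Bounds via a Hidden Chain

This section considers two agents that start at rest at the origin and are joined by a link with delay $\tau$. By scaling, we take $\omega=1$.

The governor may know the plants and their states, send unlimited data, and observe $c_i$ in an infinitesimal neighborhood of $y_i(t)$ at all times. We require only that it be deterministic and causal in the following sense.

> **(C)** Let $y$ and $\hat y$ be the trajectories produced by $(c_1,c_2)$ and $(\hat c_1,\hat c_2)$. Suppose that $c_i=\hat c_i$ near $y_i(t)$ for $i=1,2$ and all $t<t_0$. Then $y=\hat y$ on $[0,t_0]$. If also $c_j=\hat c_j$ everywhere, then $y_j=\hat y_j$ on $[0,t_0+\tau]$.

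The governor of Section 5 satisfies (C).

### 6.1 Motion in a wedge

Let $p\ge2$, $E\ge8K^4$ and $\gamma:=8K^4/E\le1$. Put
$$
\eta(r)=e_1^\top r+\tfrac12,\qquad \mathcal W=\{r\in B(0,1):|e_2^\top r|\le4\eta(r)/E\},\qquad z_0=-\tfrac12e_1,
$$
and take $\mathcal S_1=\mathcal S_2=\mathcal W$. This set contains $B(0,1/E)$, and $\delta_i(g)\le4\eta(g)/E$ on it. By (2), every certified trajectory satisfies
$$
\|y_i-g_i\|\le\tfrac12\eta(g_i),\qquad \eta(g_i)\le2\eta(y_i),\qquad \|\dot y_i\|\le\tfrac\gamma2\eta(g_i)\le\gamma\eta(y_i). \tag{6}
$$

Gronwall's inequality gives $\|y_i(t')-y_i(t)\|\le(\mathrm e^{\gamma|t'-t|}-1)\eta(y_i(t))$. Fix $\mu\in(0,1]$ and set $\sigma=\mu/(3\gamma)$. Since $\mathrm e^{\mu/3}-1\le\mu/2$,
$$
|t'-t|\le\sigma\quad\Longrightarrow\quad\|y_i(t')-y_i(t)\|\le\tfrac\mu2\,\eta(y_i(t)). \tag{7}
$$

### 6.2 A perturbation at one scale

The construction starts from Nesterov's chain [10], split between two agents as in [11,12] and given dead zones as in [20]. We add two features. The dead zones widen with $\eta$, and the perturbation is compactly supported and affine near its target, so that it can be nested.

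Fix an integer $n\ge2$, and put
$$
b=n^{3/2},\qquad \Lambda=(n^2+\mu^2n^3)^{1/2},\qquad R=33b\Lambda .
$$
Let $\varphi(s)$ equal $0$ for $s\le0$, $s^2/2$ on $[0,1]$, and $s-1/2$ for $s\ge1$.

Let $u_1,\dots,u_n$ be orthonormal and orthogonal to $e_1,e_2$. Write $x_j(w)=u_j^\top w$ and $x_0\equiv3(n+1)$. For $1\le j\le n$, *link* $j$ is the function
$$
L_j(w)=P_j\,\varphi\big(x_{j-1}(w)-x_j(w)-\mu e_1^\top w-1\big),\qquad P_j=6(n+1-j)(n+2-j)\le12n^2 .
$$
Agent 1 owns the odd links and agent 2 the even links. For $0\le j\le n$, let $H_i^j$ be the sum of the links $l\le j$ owned by agent $i$, and define
$$
\Psi_i^j(w)=b^2\varphi\Big(\frac{H_i^j(w)+17b^2-\|w\|^2}{b^2}\Big).
$$
This function depends only on $u_1,\dots,u_j$.

Let $w^\star=\sum_j3(n+1-j)u_j$, so that $\|w^\star\|\le3b$. Let $Z$ be the function of $s=\|w-w^\star\|$ that vanishes for $s\ge1/2$ and has derivative $\min\{2s,\frac12-s\}$ for $s\le1/2$. Finally, set $G_i=\Psi_i^n+Z$ and $P=\sum_jP_j\le12b^2$.

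**Lemma 5 (Properties of the perturbation).** The functions $\Psi_i^j$ and $G_i$ are $C^1$ and vanish outside $B(0,R)$. Their Hessians lie between $-3I$ and $9290\Lambda^2I$. On $B(w^\star,1/6)$, both $G_i$ are affine and
$$
\nabla(G_1+G_2)=-8w^\star-\mu Pe_1. \tag{8}
$$

*Proof.* Put $u_0=0$ and $a_l=u_{l-1}-u_l-\mu e_1$. For a unit vector $v$,
$$
\sum_l(a_l^\top v)^2\le6+3n\mu^2\le6\Lambda^2/n^2 .
$$
Hence $0\preceq\nabla^2H_i^j\preceq72\Lambda^2I$, and Cauchy–Schwarz gives $\|\nabla H_i^j\|\le30b\Lambda$. Also $H_i^j(0)\le L_1(0)\le48b^2$.

The function $A=H_i^j+17b^2-\|w\|^2$ is at most $65b^2+30b\Lambda\|w\|-\|w\|^2$. It is therefore negative for $\|w\|\ge R$. On $B(0,R)$ we have $\|\nabla A\|\le96b\Lambda$. From
$$
\nabla^2\Psi_i^j=b^{-2}\varphi''\,\nabla A\nabla A^\top+\varphi'\,(\nabla^2H_i^j-2I)
$$
we obtain $-2I\preceq\nabla^2\Psi_i^j\preceq9288\Lambda^2I$. The Hessian of $Z$ lies between $-I$ and $2I$.

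At $w^\star$, every link has argument $2$. Since $\|a_l\|\le\sqrt3$, all links are affine on $B(w^\star,1/6)$. On that ball $\|w\|\le4b$, so $A\ge b^2$ and
$$
G_i=H_i^n-\|w\|^2+\|w-w^\star\|^2+\text{const},
$$
which is affine. With $P_{n+1}=0$, we have $P_j-P_{j+1}=12(n+1-j)$. Hence $\sum_lP_la_l=-4w^\star-\mu Pe_1$, and (8) follows. ∎

### 6.3 Nesting the scales

**Proposition 3 (Time per scale).** Suppose that $10^4\Lambda^2\le\kappa$ and $p\ge4n(1+\tau/\sigma)$. Put $T_1=(n-1)(\tau+\sigma)$. For every certified governor on $\mathcal W$ satisfying (C), there is a pair of admissible costs such that
$$
T(\varepsilon)\ge\frac{T_1\ln(1/\varepsilon)}{8\ln\kappa}\qquad\text{for all }0<\varepsilon\le\kappa^{-4}.
$$

*Proof.* *Step 1: the costs.* For $m\ge0$, let $G_i^{(m)}$ and $w^\star_m$ be built from an orthonormal frame chosen below. Set
$$
d_m=\frac{(6R)^{-m}}{2R},\qquad z_{m+1}=z_m+d_mw_m^\star,\qquad B_m=B(z_m,Rd_m),
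$$
$$
c_i(r)=2\|r-z_0\|^2+\eta(r)+\sum_{m\ge0}d_m^2\,G_i^{(m)}\Big(\frac{r-z_m}{d_m}\Big). \tag{9}
$$
The series converges in $C^1$.

Term $m$ vanishes outside $B_m$ and is affine on $B_{m+1}=B(z_{m+1},d_m/6)\subset B_m$. At almost every point, at most one term thus has a nonzero Hessian. By Lemma 5, $I\preceq\nabla^2c_i\preceq\kappa I$. The same bounds hold if the series is truncated, and if its last term is then replaced by the corresponding rescaling of $\Psi_i^j$. All intermediate costs used below are therefore admissible.

The point $z_\infty=\lim z_m$ lies in every $B_m$. The vector $z_\infty-z_0$ is orthogonal to $e_1,e_2$ and has norm at most $1/2$. Hence $z_\infty\in\mathcal W$ and $\eta(z_\infty)=0$. By (8),
$$
\nabla(c_1+c_2)(z_\infty)=\Big(2-\mu P\sum_md_m\Big)e_1 .
$$
The coefficient is positive because $\mu P\sum_md_m\le12\mu b^2/R<1$. Since $\eta\ge0$ on $\mathcal W$, we conclude that $r^\star=z_\infty$.

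*Step 2: choice of the frames.* We prove the following statement by induction on $m$.

> $(I_m)$ If (9) is truncated to the terms of index less than $m$, then neither output lies in $B_m$ at any time $t<mT_1$.

The case $m=0$ is vacuous. Assume $(I_m)$. All later changes of the costs vanish outside the closed ball $B_m$. By (C), they leave the trajectory on $[0,mT_1]$ unchanged.

Use the coordinates $w=(r-z_m)/d_m$, so that $e_1^\top w=\eta(r)/d_m$. Let $y^j$ be the trajectory obtained when $d_m^2\Psi_i^j(w)$ is added to the truncated costs. Define
$$
t_j=mT_1+(j-1)(\tau+\sigma),\qquad \mathcal T_j=\{t_j+\tau-l\sigma:l=0,1,\dots\}\cap[mT_1,\infty).
$$

For $j=1,\dots,n$ in turn, choose a unit vector $u_j$ orthogonal to $e_1,e_2,u_1,\dots,u_{j-1}$ and to the vectors
$$
y_i^{j-1}(t)-z_m,\qquad i=1,2,\quad t\in\mathcal T_j .
$$
This is possible because $|\mathcal T_j|\le n(1+\tau/\sigma)$, so there are fewer than $p$ conditions.

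Every time in $[mT_1,t_{j+1}]$ is within $\sigma$ of $\mathcal T_j$. By (7), along both outputs of $y^{j-1}$,
$$
|x_j(w)|\le\tfrac\mu2e_1^\top w\qquad\text{on }[mT_1,t_{j+1}]. \tag{10}
$$

*Step 3: links are discovered one at a time.* We claim that $y^j=y^{j-1}$ on $[0,t_j]$, and that for the agent not owning link $j$ this equality extends to $[0,t_j+\tau]$. Adding link $j$ changes only its owner's cost. For $j=1$, the claim thus follows from $(I_m)$ and (C).

Assume the claim for some $j<n$, and let agent $i$ own link $j+1$. It does not own link $j$, so $y_i^j=y_i^{j-1}$ on $\mathcal T_j$. Applying (7) to $y_i^j$ shows that $|x_j|\le\frac\mu2e_1^\top w$ along $y_i^j$ on $[mT_1,t_{j+1}]$. By (10) with index $j+1$, the same bound holds there for $|x_{j+1}|$.

The argument of link $j+1$ is therefore at most $-1$ along $y_i^j$ on this interval. Adding that link changes nothing near $y_i^j(t)$ for $t<t_{j+1}$, and (C) gives the claim for $j+1$.

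In particular, $y^n=y^{n-1}$ up to $t_n=(m+1)T_1$. On $B(w^\star,1/2)$ we have $x_n\ge5/2$ and $e_1^\top w\le1/2$. By $(I_m)$ and (10), both outputs avoid this ball until $t_n$. Adding $Z$ therefore leaves them unchanged on $[0,t_n]$, and $(I_{m+1})$ follows.

*Step 4: settling time.* Consider the full costs (9) and $m\ge1$. By $(I_m)$, (C) and continuity, $y_i(mT_1)$ is not in the interior of $B_m$. Moreover, $\|r^\star-z_m\|\le4bd_m\le Rd_m/2$. Since $6R\le198\Lambda^3\le\kappa^2$,
$$
\|y_i(mT_1)-r^\star\|\ge Rd_m/2\ge\kappa^{-2m}/4 .
$$
Take $m=\lfloor\ln(1/\varepsilon)/(4\ln\kappa)\rfloor\ge1$. The right-hand side is at least $\sqrt\varepsilon/4>\varepsilon$. Hence $T(\varepsilon)\ge mT_1$, which gives the bound. ∎

### 6.4 Minimax settling time

**Theorem 2 (Lower bounds).** Let two agents satisfy Assumption 3 and start at rest at the origin. Let $p\ge2$, $\kappa\ge2$ and $E\ge8K^4$. For every certified governor on $\mathcal W$ satisfying (C), the following hold.

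(i) Some admissible pair of costs satisfies, for all $0<\varepsilon\le\kappa^{-4}$,
$$
T(\varepsilon)\ge\frac{E\min\{p,\kappa^{1/3}\}}{C\ln\kappa}\,\ln\frac1\varepsilon .
$$

(ii) If $\kappa\ge10^5$ and $p\ge(1+\tau)\kappa^{3/4}$, then some admissible pair satisfies, for all $0<\varepsilon\le\kappa^{-4}$,
$$
T(\varepsilon)\ge\frac{\tau\sqrt\kappa}{C\ln\kappa}\,\ln\frac1\varepsilon .
$$

*Proof.* Put $\kappa'=\kappa/(2\cdot10^4)$.

(i) Property (C) with delay $\tau$ implies (C) with delay $0$. Take $\mu=1$ and $n=\lfloor\min\{p/4,\kappa'^{1/3}\}\rfloor$. If $n\ge2$, then $\Lambda^2\le2n^3$, and Proposition 3 applies with delay $0$ and $T_1=(n-1)E/(24K^4)$.

If $n<2$, then $\min\{p,\kappa^{1/3}\}<56$. In this case take $c_i(r)=\frac12\|r-z_0\|^2$, so that $r^\star=z_0$. By (6), $\|y_i(t)-r^\star\|\ge\eta(y_i(t))\ge\frac12\mathrm e^{-\gamma t}$. Hence $T(\varepsilon)\ge\gamma^{-1}\ln(1/(2\varepsilon))$, which suffices because $\varepsilon\le1/16$.

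(ii) Take $n=\lfloor\sqrt{\kappa'}\rfloor\ge2$ and $\mu=n^{-1/2}$, so that $\Lambda^2=2n^2$. Since $\gamma\le1$,
$$
4n(1+\tau/\sigma)\le4n+12\tau n^{3/2}\le(1+\tau)\kappa^{3/4}.
$$
Proposition 3 applies with $T_1\ge(n-1)\tau$. ∎

Fix two tracking layers and a link delay $\tau>0$, and let the agents start at rest at the origin. Let $T^\star(\varepsilon)$ be the infimum, over certified governors satisfying (C), of the supremum of $T(\varepsilon)$ over the safe sets and costs of Assumption 2.

**Corollary 1 (Cube-root law).** Let $p\ge2$, $E\ge8K^4$ and $0<\varepsilon\le\kappa^{-4}$. Consider either of the cases
$$
\Theta=\begin{cases}E\min\{p,\kappa^{1/3}\}&\text{if }p\le\kappa^{1/3}\text{ or }E\ge\kappa^{1/6},\\[2pt] \sqrt\kappa+E\kappa^{1/3}&\text{if }p\ge(1+\tau)\kappa^{3/4}.\end{cases}
$$
Then, with $C$ depending only on $K$ and $\tau$,
$$
\frac{\Theta}{C\ln\kappa}\,\ln\frac1\varepsilon\ \le\ T^\star(\varepsilon)\ \le\ C\,\Theta\,\ln^2\!\kappa\;\ln\frac1\varepsilon .
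$$

*Proof.* Combine Theorems 1 and 2. In the first case, note that $E\ge\kappa^{1/6}$ implies $\sqrt\kappa\le E\kappa^{1/3}$. In the second case, Theorem 2(i) alone suffices when $\kappa<10^5$. ∎

**Remark 1 (Source of the extra cost).** If $r^\star$ were known, setting $v=r^\star$ and lowering the depth would give settling time $CE\ln(2/\varepsilon)$. If gradients could be evaluated anywhere, of order $\sqrt\kappa\ln(1/\varepsilon)$ rounds would suffice. The term $E\kappa^{1/3}$ arises only when the cost must be learned through certified motion.

**Remark 2 (Scope).** Theorem 2 uses certification only through the inequality $\|\dot y_i\|\le\gamma\eta(y_i)$. Its proof thus applies to any controller that limits output speed in proportion to clearance. It does not apply to controllers that abandon the Lyapunov margins and use an exact model to slide along the boundary.

## 7. Slow Convergence of Descent Governors

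The governor of Section 5 repeatedly moves away from the boundary, even when this raises the cost. This section shows that such moves are necessary.

For one agent with cost $c$, call a governor a *descent governor* if $c(g(t))$ is nonincreasing. Any flow that projects $-\nabla c(g)$ onto a closed convex set of velocities containing zero has this property. To include such flows, we let the governor observe $c$ near $g(t)$ as well as near $y(t)$. The governor of [1] projects $-\nabla c(y)$ instead, so it need not be an exact descent governor.

**Theorem 3 (Descent is slow).** Let one agent satisfy Assumption 3 and start at rest at the origin. Let $p\ge3$, $\kappa\ge3$ and $E\ge8K^4$. For every deterministic, causal, certified descent governor on $\mathcal W$, some admissible cost satisfies
$$
T(1/4)\ge\frac{E\sqrt{\kappa-2}}{160K^4}.
$$

*Proof.* Put $a=\sqrt{\kappa-2}$ and
$$
c_\pm(r)=\tfrac12\|r-z_0\|^2+a\eta(r)+\tfrac12\big[1\pm e_3^\top r-a\eta(r)\big]_+^2 .
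$$
The Hessians lie between $I$ and $\kappa I$. At $r_\pm=z_0\mp e_3/2\in\mathcal W$, the gradient of $c_\pm$ is $ae_1/2$ and $\eta=0$. Hence $r_\pm$ are the minimizers, and they are at distance $1$ from each other.

By (6), $\|y\|\le7/4$. The two costs therefore agree near $y(t)$ and $g(t)$ until the first time $t_0$ at which $\min\{\eta(y),\eta(g)\}\le3/a$. The two trajectories coincide up to $t_0$. If $t_0=\infty$, one of the settling times is infinite.

Otherwise, (6) gives $\eta(g(t_0))\le6/a$. On $\mathcal W$ we have $0\le c_\pm-a\eta\le4$. Descent then implies $\eta(g(t))\le10/a$ for $t\ge t_0$, so $\|\dot y\|\le5\gamma/a$ by (6). One of the two minimizers is at distance at least $1/2$ from $y(t_0)$. Coming within $1/4$ of it takes time at least $a/(20\gamma)$, which is the stated bound. ∎

For $p=3$, Theorem 1 reaches the same accuracy in time $CE\ln^2\kappa$.

## 8. Conclusion and Future Work

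For strongly convex smooth costs, compact convex safe sets and exponentially stable tracking layers, DSM-certified output agreement can be made exponentially convergent without small-gain or active-set regularity conditions. For sufficiently narrow sets, the worst-case time constant of certified motion is $E\min\{p,\kappa^{1/3}\}$ up to logarithms. In high dimension, communication adds $\sqrt\kappa$. Descent governors cannot attain these rates.

Several questions remain open. The bounds differ by $O(\ln^3\kappa)$, and we have not matched them when both $E<\kappa^{1/6}$ and $\kappa^{1/3}<p<(1+\tau)\kappa^{3/4}$. The lower bounds are proved only for deterministic governors and $E\ge8K^4$. It would also be useful to attain the same rates without disclosing the local safe sets.
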